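\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\dist}{\operatorname{dist}}

\title{What Safe Exploration Can Learn under an Arbitrarily Conservative\\
Norm Bound: Barriers and Least Fixed Points}
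\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe learning of a symbolic model relies on a bound $B$ for the kernel norm of the
unknown dynamics, and this bound usually has to be overestimated. We study which states
can be explored however large $B$ is. The unknown term depends only on the state, the noise
is independent with a positive Lipschitz density on an exactly known box, and a recurrent
initial safe set is given. From the plant alone we define an inner and an outer region by
means of \emph{barriers}, which are sets in which the noise can hold the state. For every
continuous kernel and every $B$, a least fixed point algorithm is deterministically safe and
almost surely explores the inner region, to any accuracy on a fine enough grid. All its
updates together cost as much as listing one symbolic model. Conversely, for Mat\'ern
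kernels and large $B$, every learner with failure probability $\delta$ leaves a given
neighborhood of the outer region with probability $O(\delta)$. For plants with an additive
input in every coordinate, the two regions coincide for typical noise and input levels. For
such Lipschitz plants and the squared-exponential kernel, with a large fixed amplitude bound,
exploring the region takes time polylogarithmic in $B$, while leaving it takes time
$B^{\Omega(1/\log\log B)}$. The outer region lies within a robust domain of attraction of the
initial set, and it can be arbitrarily smaller than the maximal controlled invariant set.
\end{abstract}

\section{Introduction}

Symbolic control replaces a continuous plant by a finite transition system and obtains
controllers by solving games on it \cite{tabuada}. When a part of the dynamics is unknown,
the finite model has to be learned, and the plant has to remain safe while the data are
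collected. Hashimoto, Saoud, Kishida, Ushio and Dimarogonas \cite{hashimoto} gave such a
scheme with deterministic guarantees. They assume that the unknown term has norm at most $B$
in a reproducing kernel Hilbert space (RKHS). Their algorithm alternates between exploring,
removing transitions from the model, and solving a safety game. The controlled invariant
sets that it computes increase and eventually stabilize.

Three questions remain. First, the limit is not identified, and it is not known whether
another learner could go further. Second, the limit becomes smaller in the experiments of
\cite{hashimoto} when $B$ is increased, and the choice of $B$ is left there as an open
problem. This matters because a valid and tight $B$ is rarely available \cite{fiedler}.
Third, solving the safety game after each batch of data is reported there to be slow for
online use.

In this paper, we treat the three questions together by asking what can be learned for
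\emph{every} $B$. The obstruction is a set in which the noise can hold the state, which we
call a barrier. A barrier may be harmless for the true plant. A learner cannot find this out,
because as soon as it comes close, the noise can carry it to states about which it has no
data. Barriers define two compact regions $\RR^-\subseteq\RR^+$. They depend neither on the
kernel nor on $B$, and their definitions differ only by an arbitrarily small slack. Under
Assumptions~\ref{as:noise}--\ref{as:prior}, which include an exactly known noise bound, we
prove the following.

\begin{itemize}
\item For every continuous kernel and every $B$, a deterministically safe learner explores
$\RR^-$ to any accuracy (Theorem~\ref{th:learn}). It maintains a least fixed point in place
of the greatest fixed point of the safety game, so it never repeats a synthesis.
\item For Mat\'ern kernels and a sufficiently conservative prior, a learner with failure
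probability $\delta$ leaves a neighborhood of $\RR^+$ with probability $O(\delta)$. For the
squared-exponential kernel, the same holds up to a vanishing term for
$B^{\Omega(1/\log\log B)}$ steps (Theorem~\ref{th:converse}). No structure is imposed on the
learner.
\item If the plant has an additive input of any positive size in every coordinate, then
$\RR^-=\RR^+$ for typical parameters. For Lipschitz nominal models and continuously
differentiable kernels, this region is explored in expected time polynomial in $B$. The time
is polylogarithmic for the squared-exponential kernel with an amplitude bound
(Theorem~\ref{th:exact} and Corollary~\ref{cor}).
\end{itemize}

The region $\RR^+$ lies in the closure of the domain of attraction of the initial safe set
under any slightly smaller noise (Proposition~\ref{pr:shape}). Thus, under a conservative
prior, the requirement to stay safe already forces a learner to remain able to return.

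\medskip\noindent\textit{(Related works):}
SafeOpt \cite{sui} and SafeMDP \cite{turchetta} explore the closure of a seed under an
expansion operator that depends on a Lipschitz bound. The reach and return operators of
\cite{turchetta} are the closest ancestors of our algorithm; there the transitions are known
and deterministic, and the constraint is unknown. For unknown dynamics, \cite{berkenkamp}
expands level sets of a given Lyapunov function, and \cite{koller,prajapat} require every
plan to end in a known safe set. Prajapat et al.\ \cite{prajapat} prove finite-time
exploration of a connected set of such plans, for dynamics that may also be unknown in the
input. In these works, returning is a requirement of the design. The schemes of
\cite{hashimoto,fisac,yang} use maximal invariant sets of the uncertain model instead, and
Yang et al.\ \cite{yang} describe the limit as an equilibrium between the model and the
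feasible zone. Our converse applies to both families and to all other learners. That bump
functions in a Mat\'ern space can block safe optimization is noted in \cite{losalka}. In our
setting, the blocked states can be reachable, connected to the seed and safe with a large
margin.

Games on sets of consistent parameters appear in \cite{sadraddini}, and incremental solution
of learned game abstractions is studied in \cite{saglam}. We use several standard tools:
set-membership estimation \cite{milanese} with a tight noise bound \cite{li}, the counters of
Horn propagation \cite{dowling}, two-point testing arguments, and the comparison of nearby
noise levels from robustly complete abstractions \cite{liu}.

\medskip\noindent\textit{Notation.}
Unless indicated, $\|\cdot\|$ and $\dist$ refer to the infinity norm. For a point or a set
$A$, let $\B_r(A)=\{x\mid\dist(x,A)\le r\}$. Interior and closure are written
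$\operatorname{int}$ and $\operatorname{cl}$.

\section{Preliminaries}

Let $\kk$ be a continuous positive semidefinite kernel on $\R^n$, with RKHS norm
$\|\cdot\|_\kk$. The reproducing property gives
\begin{equation}\label{eq:rkhs}
|g(x)-g(x')|\le\|g\|_\kk\sqrt{\kk(x,x)-2\kk(x,x')+\kk(x',x')}.
\end{equation}
Hence an RKHS ball is equicontinuous on compact sets. If $\kk$ is continuously
differentiable, the right side is $O(\|g\|_\kk\sqrt{\|x-x'\|})$ on such sets
\cite[Lemma~1]{hashimoto}.

We call $\kk$ \emph{local} if its RKHS contains all smooth compactly supported functions.
Mat\'ern kernels are local, because their spaces are Sobolev spaces \cite{wendland}. The
squared-exponential (SE) kernel $\exp(-\beta\|x-x'\|_2^2)$ is not local. For it we use the
following facts, proved in Appendix~\ref{app:se}.

\begin{lemma}\label{lem:se}
Let $\kk$ be the SE kernel and $\Omega$ a compact cube. For large $B$ the following hold.
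\begin{enumerate}
\item[(i)] Fix $M<\infty$. If $\|g\|_\kk\le B$ and $|g|\le M$ on $\Omega$, then $g$ has
Lipschitz constant $O(\log^2B)$ on $\Omega$.
\item[(ii)] Fix disjoint compact sets $A_0,A_1\subset\Omega$. There is $h$ with
$\|h\|_\kk\le B$ such that $0\le h\le c_\Omega$ on $\Omega$, $h\ge1$ on $A_1$, and
$h\le B^{-c/\log\log B}$ on $A_0$. Here $c>0$ is independent of $B$, and $c_\Omega$ depends
only on $\Omega$ and $\beta$.
\end{enumerate}
\end{lemma}

\section{Problem formulation}

\subsection{System description}

As in \cite{hashimoto}, the plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t)+d(x_t)+v_t,\qquad x_0=\bar x,\quad u_t\in\U,\quad
v_t\in\V=[-\sigma,\sigma]^n.
\end{equation}
The state is observed, $\U\subset\R^{n_u}$ is compact, $f$ is known and continuous, and $d$
is unknown and continuous. Put $F(x,u)=f(x,u)+d(x)$, so that the successors of $(x,u)$ form
the box $\B_\sigma(F(x,u))$. The safe set $\X$ is bounded and satisfies
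$\X=\operatorname{int}\operatorname{cl}\X$. We fix a compact cube $\Omega\supseteq\B_2(\X)$.

\begin{assumption}\label{as:noise}
The bound $\sigma>0$ is known. The $v_t$ are independent, with a common density that is
Lipschitz on $\V$ and at least $p_0>0$ there.
\end{assumption}

\begin{assumption}\label{as:seed}
A compact set $\Se\subset\X$ containing $\bar x$, a map $\kappa:\Se\to\U$ and a number
$\gamma\in(0,\sigma)$ are known, and they satisfy the following.
\begin{enumerate}
\item[(i)] $\B_{\sigma+2\gamma}(F(x,\kappa(x)))\subseteq\Se$ for all $x\in\Se$.
\item[(ii)] For some $H_0$ and every $y_0\in\Se$, there are $j\le H_0$ and a sequence
$y_0,u_0,\dots,y_j=\bar x$ with $\B_\sigma(F(y_i,u_i))\subseteq\Se$ and
$y_{i+1}\in\B_{\sigma-\gamma}(F(y_i,u_i))$ for $i<j$.
\end{enumerate}
\end{assumption}

Part (i) provides an initial safety controller. Part (ii) says that the initial state can be
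revisited. The learner does not know these sequences, and the plant is never reset.

\begin{assumption}\label{as:prior}
The learner knows $\kk$, $B<\infty$ and $M\in(0,\infty]$ such that $d$ belongs to
\[
\F_B=\left\{g\ \middle|\
\begin{array}{l}
\|g_i\|_\kk\le B\text{ for }i=1,\dots,n,\qquad \|g(x)\|\le M\text{ on }\Omega,\\
\B_{\sigma+\gamma}\big(f(x,\kappa(x))+g(x)\big)\subseteq\Se\text{ for all }x\in\Se
\end{array}\right\}.
\]
\end{assumption}

The choice $M=\infty$ means that no amplitude bound is given. By \eqref{eq:rkhs}, the learner
can fix a continuous nondecreasing function $\omega$ on $[0,\operatorname{diam}\Omega]$, with
$\omega(0)=0$ and $\omega(s)\ge s$, such that
\begin{equation}\label{eq:mod}
\|f(x,u)-f(x',u')\|+\|g(x)-g(x')\|\le\omega(s)
\end{equation}
whenever $g\in\F_B$, $x,x'\in\Omega$, $\|x-x'\|\le s$ and $\|u-u'\|\le s$. In the analysis,
$\omega_*$ denotes the modulus of continuity of the true map $F(\cdot,u)$ on $\Omega$,
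uniformly in $u$. It does not depend on $B$.

\begin{definition}
A \emph{learner} is any measurable, possibly randomized rule that selects $u_t$ from the
history. It is \emph{surely safe} if $x_t\in\X$ for all $t$, for every $g\in\F_B$ in place of
$d$ and every noise sequence in $\V$. It is \emph{$\delta$-safe} if, for every $g\in\F_B$,
the probability of ever leaving $\X$ is at most $\delta$.
\end{definition}

\subsection{Barriers}

\begin{definition}\label{def:barrier}
Let $\Z\subset\R^n$ be closed and disjoint from $\Se$, and let $0\le\mu<\min\{1,\sigma\}$.
An input $u$ is \emph{$(\Z,\mu)$-admissible} at $x$ if
\[
\B_{\sigma-\mu}(F(x,u))\subseteq\X\setminus\Z .
\]
Let $\Reach_\mu(\Z)$ be the closure of the set of states of \eqref{eq:plant}, including
$\bar x$, that can be reached with such inputs and noise in $\V$. The set $\Z$ is a
\emph{$\mu$-barrier} if no point of $\Reach_\mu(\Z)\cap\B_\mu(\Z)$ has a
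$(\Z,\mu)$-admissible input. The \emph{inner} and \emph{outer regions} are
\[
\RR^-=\bigcap_{\Z\text{ a $0$-barrier}}\Reach_0(\Z),\qquad
\RR^+=\bigcap_{\mu>0}\ \bigcap_{\Z\text{ a $\mu$-barrier}}\Reach_\mu(\Z).
\]
\end{definition}

In words, wherever the plant can approach a barrier while surely avoiding it, no input
prevents the noise from sending the state into the barrier or out of $\X$.

The empty set is always a barrier. Decreasing $\mu$ or enlarging $\Z$ removes admissible
inputs. It follows that a $\mu$-barrier is a $\mu'$-barrier for $\mu'\le\mu$, and that a
finite union of $\mu$-barriers is a $\mu$-barrier. Neither operation enlarges the reachable
set. In particular, both regions are compact and $\bar x\in\RR^-\subseteq\RR^+$.

Two familiar objects bound these regions. For $0<\mu<\sigma$, let $A^0$ be the open
$\mu$-neighborhood of $\Se$, and let
\[
A^{j+1}=A^j\cup\{x\mid\exists u:\ \B_{\sigma-\mu}(F(x,u))\subseteq\X\cap A^j\}.
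\]
Then $\mathcal A_\mu=\bigcup_jA^j$ is the robust domain of attraction of $A^0$ at noise level
$\sigma-\mu$.

\begin{proposition}\label{pr:shape}
\begin{enumerate}
\item[(i)] $\RR^+\subseteq\operatorname{cl}\mathcal A_\mu$ for every $\mu\in(0,\sigma)$.
\item[(ii)] Let $u_t=\pi_t(\lambda,v_0,\dots,v_{t-1})$, $t<H$, be jointly continuous input
laws with $\lambda\in[0,1]$. Suppose that all resulting trajectories stay in $\X$ and satisfy
$x_H\in\Se$, and that those with $\lambda=0$ stay in $\Se$. Then all of them lie in $\RR^-$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:shape}. Part (ii) shows that $\RR^-$ contains the
counterpart, in our setting, of the connected policy sets of \cite{prajapat}.

\subsection{Goal and overview}

We aim to show that safe exploration reaches $\RR^-$ for every $B$, and that it is confined
near $\RR^+$ when $B$ is large. Section~\ref{sec:model} constructs the symbolic model, and
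Section~\ref{sec:learn} analyzes the learner. Section~\ref{sec:converse} proves the converse.
Section~\ref{sec:exact} shows when the two regions agree and bounds the exploration time.

\section{Constructing symbolic models from extreme residuals}\label{sec:model}

Let $r_0$ be the largest number in $(0,1]$ with $\omega(r_0)\le\gamma$. Partition $\R^n$ into
half-open grid cubes, called cells, of side $\eta\le\min\{r_0/2,\sigma\}$. The center of a
cell $q$ is $x_q$. Let $\Q$ be the set of cells contained in $\Omega$, and let $N=|\Q|$. Let
$\U_\eta\subseteq\U$ be an $\eta$-net with $O(\eta^{-n_u})$ elements.

\subsection{Learning $d$}

A step from $x_t$ yields the residual $x_{t+1}-f(x_t,u_t)=d(x_t)+v_t$. For a visited cell
$c$, let $y_c^+$ and $y_c^-$ be the coordinatewise maximum and minimum of the residuals with
$x_t\in c$. The cell becomes \emph{resolved} when
\begin{equation}\label{eq:resolved}
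y_{c,i}^+-y_{c,i}^-\ge2\sigma-3\omega(\eta)\quad\text{for all }i .
\end{equation}
At that moment we store $\hat d_c=(y_c^++y_c^-)/2$, and we never change it. For any noise in
$\V$, the value $d_i(x_c)$ lies in
$[\,y^+_{c,i}-\sigma-\omega(\eta),\ y^-_{c,i}+\sigma+\omega(\eta)\,]$. This interval has
midpoint $\hat d_{c,i}$, so \eqref{eq:resolved} implies
\begin{equation}\label{eq:err}
\|d(x_c)-\hat d_c\|\le3\omega(\eta).
\end{equation}

\subsection{The symbolic model}

\begin{definition}
For $q\in\Q$ and $u\in\U_\eta$, let $G(q,u)$ be the set of all cells that meet
$\B_{\sigma+e(q,c)}(f(x_q,u)+\hat d_c)$ for every resolved $c$, where
$e(q,c)=4\omega(\eta)+\omega(\|x_q-x_c\|)$.
\end{definition}

New data can only remove transitions.

\begin{lemma}\label{lem:model}
For every $d\in\F_B$ and every noise sequence in $\V$, the following hold.
\begin{enumerate}
\item[(i)] If $x\in q$, then $G(q,u)$ contains every cell that meets $\B_\sigma(F(x,u))$.
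\item[(ii)] Let $s\ge\eta$, $y\in\Omega$ and $u^*\in\U$. Suppose that $\|x_q-y\|\le s$,
$\|u-u^*\|\le\eta$, and $\|x_q-x_c\|\le s$ for some resolved $c$. Then every cell of $G(q,u)$
is contained in $\B_{\sigma+11\omega(s)}(F(y,u^*))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mod} and \eqref{eq:err}, the point $f(x_q,u)+\hat d_c$ is within
$3\omega(\eta)+\omega(\|x_q-x_c\|)$ of $F(x_q,u)$. For $x\in q$ it is therefore within
$e(q,c)$ of $F(x,u)$, which gives (i). In (ii), it is within $5\omega(s)$ of $F(y,u^*)$, and
every point of a cell of $G(q,u)$ is within $\sigma+e(q,c)+\eta\le\sigma+6\omega(s)$ of it.
\end{proof}

By (i), membership of a state in a cell is an alternating simulation relation
\cite{tabuada}, so controllers for the learned model refine to the plant. By (ii), the model
is accurate near resolved cells. We therefore say that a set is \emph{$\rho$-explored} once
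each of its points is within $\rho$ of the center of a resolved cell.

\subsection{Certified cells as a least fixed point}

Let $\W_0$ consist of the cells $q$ with $q\subseteq\B_{r_0}(s_q)$ for some $s_q\in\Se$.
These cells cover $\B_{r_0/2}(\Se)$. The \emph{return input} of such a cell is
$\kappa(s_q)$. Since $\omega(r_0)\le\gamma$, it sends every state of $q$ into $\Se$.

The set $\W\subseteq\Q$ of \emph{certified} cells starts as $\W_0$. An input $u\in\U_\eta$ is
\emph{enabled} at $q\in\Q$ if every cell of $G(q,u)$ belongs to $\W$ and is contained in
$\X$. After every observation, we apply the following rule until it no longer applies.
\begin{quote}
(R) If $q\in\Q\setminus\W$ has an enabled input, add $q$ to $\W$ and store that input as its
return input.
\end{quote}
Cells never leave $\W$, and enabled inputs stay enabled. We write
$\Z(\W)=\R^n\setminus\operatorname{int}\bigcup_{q\in\W}q$. This closed set is at distance at
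least $r_0/2$ from $\Se$. Every cell contained in $\X\setminus\Z(\W)$ is certified.

\section{Safe exploration of the inner region}\label{sec:learn}

\begin{algo}\label{alg}
Repeat the following episode, updating $G$ and $\W$ after every step.
\begin{enumerate}
\item Toss a fair coin. If it shows heads and the current cell has an enabled input, apply a
uniformly random enabled input and repeat this step.
\item Apply return inputs, at least once, until the state is in $\Se$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:learn}
Suppose that Assumptions~\ref{as:noise}--\ref{as:prior} hold, with any continuous kernel and
any $B$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} is surely safe.
\item[(ii)] Its first $T$ steps take $O(N^2|\U_\eta|+T)$ operations. Here $n$ is fixed,
evaluations of $f$ and $\omega$ have unit cost, and $\W_0$ and the list of cells contained in
$\X$ are given.
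\item[(iii)] For every $\rho>0$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$, then
$\RR^-$ is almost surely $\rho$-explored after finitely many steps.
\end{enumerate}
\end{theorem}

A noise box meets $\Theta(N)$ cells as $\eta\to0$. Hence $N^2|\U_\eta|$ is the order of the
number of transitions of one explicit symbolic model, even when $d$ is known.

The proof of (iii) needs a measure of progress. A cell receives the \emph{mark} $+$ when a
step from it has noise in $[\sigma-\eta,\sigma]^n$, and the mark $-$ when the noise is in
$[-\sigma,-\sigma+\eta]^n$. Marks are used only in the analysis. A cell with both marks is
resolved, because $y^+_{c,i}-y^-_{c,i}\ge2\sigma-2\eta-\omega(\eta)$.

A \emph{$\zeta$-path for $\Z$} of length $j$ is a sequence $y_0,u_0,\dots,y_j$ with
\[
y_{i+1}\in\B_{\sigma-\zeta}(F(y_i,u_i)),\qquad
\B_{\sigma+\zeta}(F(y_i,u_i))\subseteq\X\setminus\Z\qquad(i<j).
\]
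Put $\zeta_0=\min\{\gamma,\ r_0/4,\ \dist(\Se,\R^n\setminus\X)/2\}$.

\begin{lemma}\label{lem:progress}
Let $11\omega(\eta)\le\zeta\le\zeta_0$. Suppose that, at the start of an episode, some
$\zeta$-path for $\Z(\W)$ of length at most $H$ leads from $\bar x$ to an unresolved cell.
Then, conditionally on the past, a new mark appears during the episode with probability at
least
\[
p_H=\big(p_0\eta^n/(2|\U_\eta|)\big)^{H+H_0+1}.
\]
\end{lemma}

\begin{proof}
The current state is in $\Se$. Since $\zeta\le\zeta_0$, the sequence of
Assumption~\ref{as:seed}(ii) from this state to $\bar x$ is a $\zeta$-path. Prepend it to the
given path, and let $y_j$ be the first point whose cell lacks a mark.

For $i<j$, the cell $q$ of $y_i$ is resolved. Let $u\in\U_\eta$ be within $\eta$ of $u_i$.
Lemma~\ref{lem:model}(ii), with $c=q$ and $s=\eta$, shows that $u$ is enabled at $q$. At any
$x\in q$, the learner thus applies $u$ in step~1 with probability at least
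$1/(2|\U_\eta|)$. We have $\|F(x,u)-F(y_i,u_i)\|\le\omega(\eta)$ and
$\omega(\eta)+\eta\le\zeta$, so the successor box contains the whole cell of $y_{i+1}$. The
next state lies in that cell with probability at least $p_0\eta^n$.

From the cell of $y_j$, the episode makes at least one more step. Whatever its input, the
noise produces the missing mark with probability at least $p_0\eta^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learn}]
(i) By Lemma~\ref{lem:model}(i), an enabled input leads to a certified cell contained in
$\X$. A return input of $\W_0$ leads to $\Se\subset\X$, which is covered by $\W_0$. Safety
follows by induction. The return input of any other cell leads to a cell that was certified
earlier. Hence step~2 lasts at most $N$ steps, and an episode has conditional expected length
at most $N+1$.

(ii) Each $G(q,u)$ is a box of cell indices, and we store its corners. We also store the
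number of cells of $G(q,u)\cap\Q$ that are uncertified or not contained in $\X$. The input is
enabled exactly when the box lies in $\Q$ and this counter is zero. At most $N$ cells are
ever resolved, and at most $N$ are ever certified. Each such event needs $O(1)$ work per pair
$(q,u)$, in addition to $O(1)$ work per removed transition into $\Q$. Each of these
transitions is removed at most once. The remaining work is $O(1)$ per step.

(iii) Let $\eta$ be so small that $\zeta(\eta):=11\omega(\eta)\le\zeta_0$. The certified
cells, the resolved cells and the marks form finite increasing sets, so they are eventually
constant. By Lemma~\ref{lem:progress}, the final sets almost surely have the following
property.
\begin{quote}
(P) Every $\zeta(\eta)$-path for $\Z(\W)$ from $\bar x$ ends in a resolved cell.
\end{quote}
Indeed, each of the finitely many configurations that violate (P) is left with a fixed
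positive probability in every episode.

It suffices to show that, for small $\eta$, every run with property (P) $\rho$-explores
$\RR^-$. Suppose not. Then there are such runs with $\eta_j\to0$ and final sets $\W_j$, and
points $\xi_j\in\RR^-$ farther than $\rho$ from all resolved centers of run $j$. Each
$\Z_j=\Z(\W_j)$ contains the complement of $\Omega$. By compactness of the Hausdorff metric,
we may assume that $\Z_j$ converges to a closed set $\Z$, and that $\xi_j\to\xi\in\RR^-$. The
set $\Z$ is disjoint from $\Se$, because $r_0$ does not depend on $j$. Every compact subset of
$\X\setminus\Z$ lies in $\X\setminus\Z_j$ for large $j$.

Take a finite trajectory from $\bar x$ with $(\Z,0)$-admissible inputs. Keep the inputs and
multiply the noise by a factor slightly below one. Since $F$ is continuous and
$\X\setminus\Z$ is open, we obtain a $\zeta$-path for $\Z$, for some $\zeta>0$, whose endpoint
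is as close as we wish to the original one. For large $j$, it is a $\zeta(\eta_j)$-path for
$\Z_j$. By (P),
\begin{equation}\label{eq:limit}
\text{for every }y\in\Reach_0(\Z),\qquad
\dist(y,\text{resolved centers of run }j)\to0 .
\end{equation}

We claim that $\Z$ is a $0$-barrier. Suppose that $z\in\Z\cap\Reach_0(\Z)$ has an admissible
input $u^*$. Choose $s\in(0,1]$ with
$\B_{\sigma+11\omega(s)}(F(z,u^*))\subseteq\X\setminus\Z$. For large $j$, this box lies in
$\X\setminus\Z_j$, and some resolved center is within $s/2$ of $z$. By
Lemma~\ref{lem:model}(ii) and rule (R), every cell with center in $\B_{s/2}(z)$ belongs to
$\W_j$. Thus $\dist(z,\Z_j)\ge s/4$ for large $j$, which contradicts $z\in\Z$.

Hence $\xi\in\RR^-\subseteq\Reach_0(\Z)$, and \eqref{eq:limit} contradicts the choice of
$\xi_j$.
\end{proof}

\section{A limit for every safe learner}\label{sec:converse}

The next theorem allows any learner, including one designed with the true $d$ in mind. It
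only has to be $\delta$-safe for the whole class $\F_B$.

\begin{theorem}\label{th:converse}
Suppose that Assumptions~\ref{as:noise}--\ref{as:prior} hold. There is $M_0<\infty$,
depending only on the plant, $\X$, $\Omega$ and $\kk$, with the following property. For every
$\rho>0$ there are $B_0,C,c>0$ such that, if $M\ge M_0$ and $B\ge B_0$, every $\delta$-safe
learner satisfies the following on the true plant.
\begin{enumerate}
\item[(i)] If $\kk$ is local, then
\[
\Pr\big(\exists t:\ \dist(x_t,\RR^+)>\rho\big)\le C\delta .
\]
\item[(ii)] If $\kk$ is the SE kernel, then for all $T\ge1$,
\[
\Pr\big(\exists t\le T:\ \dist(x_t,\RR^+)>\rho\big)\le C\delta+C\,T\,B^{-c/\log\log B}.
\]
\end{enumerate}
The constants do not depend on $\delta$ or on the learner.
\end{theorem}

\begin{proof}
By compactness, finitely many of the sets that define $\RR^+$ have their intersection inside
$\B_\rho(\RR^+)$. Take the union of the corresponding barriers and the smallest of their
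slacks. This gives a $\mu$-barrier $\Z$ with $\mu>0$ and
$\Reach_\mu(\Z)\subseteq\B_\rho(\RR^+)$. By adding a point far from $\Omega$, we may assume
that $\Z$ is nonempty. Below, admissible means $(\Z,\mu)$-admissible. Put
\[
\varphi(x)=\dist(x,\Z),\qquad \alpha=\tfrac13\min\{\mu,\ \sigma-\mu,\ \dist(\Se,\Z)\},
\]
\[
\mathcal K=\X\cap\{\varphi\ge2\alpha\},\qquad
\mathcal D=(\R^n\setminus\X)\cup\{\varphi\le\alpha\}.
\]
We shall construct a second plant that looks like the true one on $\mathcal K$ and fails on
$\mathcal D$. A learner could tell the two apart in the layer $\alpha<\varphi<2\alpha$. We
first show that it cannot try to sample this layer without a fixed risk of jumping over it.

\emph{Step 1: the jump.} Since $\X=\operatorname{int}\operatorname{cl}\X$, the set
$\B_\alpha(y)\setminus\X$ has positive volume for every $y\notin\X$. By continuity and the
boundedness of $\X$, this volume has a lower bound $v_0>0$. Let
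$p=p_0\min\{v_0,(\alpha/2)^n\}$.

If $u$ is not admissible at $x$, the successor box contains $\B_\mu(y)$ for some $y$ in $\Z$
or outside $\X$. Therefore
\begin{equation}\label{eq:jump}
\text{an inadmissible input leads to $\mathcal D$ with probability at least $p$.}
\end{equation}
Run the learner on the true plant. Let $\tau$ be the first time $t$ at which one of the
following occurs:
\begin{enumerate}
\item[(a)] $x_t\notin\X$;
\item[(b)] $u_t$ is not admissible at $x_t$;
\item[(c)] $\B_\sigma(F(x_t,u_t))$ contains a point with $\varphi<2\alpha$.
\end{enumerate}
For $t\le\tau$, the state $x_t$ has been reached with admissible inputs, and
$\varphi(x_t)\ge2\alpha$. It thus suffices to bound $\Pr(\tau\le T)$. Define
\[
E_T=\{\exists t\le T+2:\ x_0,\dots,x_{t-1}\in\mathcal K\text{ and }x_t\in\mathcal D\}.
\]
Condition on the history up to $u_\tau$, with $\tau\le T$. In case (a), $E_T$ has occurred.
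Otherwise, in case (b), it occurs with probability at least $p$ by \eqref{eq:jump}.

Suppose that only (c) holds. Since $u_\tau$ is admissible, the center of the successor box
has $\varphi\ge\sigma-\mu\ge3\alpha$. The box is connected, so it contains a point $y$ with
$\varphi(y)=5\alpha/2$. Its intersection with $\B_{\alpha/2}(y)$ has volume at least
$(\alpha/2)^n$. With probability at least $p$, we therefore have
\[
x_{\tau+1}\in\Reach_\mu(\Z),\qquad 2\alpha\le\varphi(x_{\tau+1})\le3\alpha\le\mu .
\]
If this state is outside $\X$, then $E_T$ has occurred. Otherwise it lies in $\mathcal K$ and,
because $\Z$ is a $\mu$-barrier, it has no admissible input. Then \eqref{eq:jump} applies to
the next step. Altogether,
\begin{equation}\label{eq:tau}
\Pr(E_T)\ge p^2\Pr(\tau\le T).
\end{equation}

\emph{Step 2: the second plant.} Choose $M_1>0$ such that
$F_1(x,u)+M_1-\sigma>\sup_{y\in\X}y_1$ on $\X\times\U$. Let
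$A_0=\Omega\cap\{\varphi\ge2\alpha\}$ and $A_1=\Omega\cap\{\varphi\le\alpha\}$. Note that
$\Se\subseteq\mathcal K\subseteq A_0$.

If $\kk$ is local, take a smooth compactly supported $h$ with values in $[0,1]$ that is $0$ on
$A_0$ and $1$ on $A_1$. If $\kk$ is the SE kernel, take $h$ from Lemma~\ref{lem:se}(ii) with
$\sqrt B$ in place of $B$. Put
\[
g=d+(M_1h,0,\dots,0),\qquad \epsilon=M_1\sup_{A_0}h .
\]
Thus $\epsilon=0$ in the first case. In the second, $\epsilon\le B^{-c/\log\log B}$ for some
$c>0$ and all large $B$. Let $M_0=\sup_\Omega\|d\|+M_1$ in the first case, and
$M_0=\sup_\Omega\|d\|+M_1c_\Omega$ in the second. For large $B$ we have $\|g_1\|_\kk\le B$ and
$\epsilon\le\gamma$. By Assumption~\ref{as:seed}(i), it follows that $g\in\F_B$.

\emph{Step 3: comparison.} On the plant with $g$, every step from $\mathcal D\cap\X$ leaves
$\X$. Hence $E_T$ has probability at most $\delta$ on that plant. From a state of
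$\mathcal K$, under the same input, the next-state laws of the two plants are translates by at
most $\epsilon$. By Assumption~\ref{as:noise}, their total variation distance is at most
$C_1\epsilon$ for a constant $C_1$. Couple the two runs, with the same randomness in the
learner, until they leave $\mathcal K$. This gives $\Pr(E_T)\le\delta+C_1(T+2)\epsilon$ on
the true plant. By \eqref{eq:tau},
\[
\Pr(\tau\le T)\le p^{-2}\big(\delta+C_1(T+2)\epsilon\big).
\]
This proves (ii). For (i), use $\epsilon=0$ and let $T\to\infty$.
\end{proof}

\begin{remark}[On the noise bound]\label{rem:noise}
Theorem~\ref{th:learn} tolerates any overestimate of $B$, but it uses the exact $\sigma$. This
cannot be avoided. Let $\kk$ be local and $M\ge M_0$, and suppose that a learner must be
surely safe for a noise bound $\sigma'>\sigma$. Given $\rho>0$, put
$\Z=\{x\mid\dist(x,\Se)\ge\rho\}$ and $r=\min\{\rho,\sigma'-\sigma\}/2$. Construct $g$ as in
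Step~2, with $h=1$ on $\Z\cap\Omega$ and $h=0$ outside $\B_r(\Z)$. Then $g\in\F_B$ for large
$B$. As long as the true trajectory avoids $\B_r(\Z)$, it is also a trajectory for $g$. Sure
safety then forces $\B_{\sigma'}(F(x_t,u_t))\cap\Z=\varnothing$, so $x_{t+1}$ avoids
$\B_r(\Z)$ as well. The learner thus never leaves $\B_\rho(\Se)$.
\end{remark}

\section{Exactness and exploration time}\label{sec:exact}

We now consider plants with an additive input in every coordinate:
\begin{equation}\label{eq:dither}
f(x,(u,w))=f_0(x,u)+w,\qquad (u,w)\in\U=\U_0\times[-a,a]^n,\qquad a>0 .
\end{equation}
The level $a$ may be arbitrarily small. Write $F_0=f_0+d$. Fix $b>0$, and let the two levels
vary along the line $a+2\sigma=b$, with $F_0$, $\X$, $\Se$ and $\bar x$ fixed. A larger
$\sigma$ then means more noise and less actuation. Definition~\ref{def:barrier} gives regions
$\RR^\pm(\sigma)$ for all $\sigma\in(0,b/2)$.

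\begin{theorem}\label{th:exact}
For plants of the form \eqref{eq:dither}, the following hold for all but countably many
$\sigma\in(0,b/2)$.
\begin{enumerate}
\item[(i)] $\RR^-(\sigma)=\RR^+(\sigma)=:\RR$.
\item[(ii)] Suppose that Assumptions~\ref{as:noise}--\ref{as:prior} hold at this $\sigma$. For
every $\rho>0$ there are $\Lambda_0$ and $C$, independent of $\kk$, $B$ and $M$, with the
following property. If \eqref{eq:mod} holds with $\omega(s)=\Lambda\sqrt s$ and
$\Lambda\ge\Lambda_0$, then Algorithm~\ref{alg} with $\eta=\Lambda^{-9}$ $\rho$-explores $\RR$
in expected time at most $\Lambda^C$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<\theta<a/2$, the \emph{worse plant} has levels $(\sigma+\theta,\ a-2\theta)$. Its
reachable sets are written $\Reach'$.

(i) We first show that
\begin{equation}\label{eq:interleave}
\RR^+(\sigma+\theta)\subseteq\RR^-(\sigma).
\end{equation}
Let $\Z$ be a $0$-barrier of the original plant. Take $0<\mu<\min\{1,\theta\}$ with
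$\omega_*(\mu)\le\theta$. We claim that
\begin{equation}\label{eq:shadow}
\Reach'_\mu(\Z)\subseteq\B_\mu(\Reach_0(\Z)).
\end{equation}
Suppose inductively that a state $x'$ of the worse plant is within $\mu$ of a state $x$ that
the original plant reaches with $(\Z,0)$-admissible inputs. Let $(u,w')$ be
$(\Z,\mu)$-admissible at $x'$ for the worse plant, with center $m'=F_0(x',u)+w'$ and a
successor $y'$. Choose $y\in\B_{\sigma+\theta-\mu}(m')$ within $\mu$ of $y'$. Then choose $m$
with $\|m-m'\|\le\theta-\mu$ and $\|y-m\|\le\sigma$. We obtain
\[
\B_\sigma(m)\subseteq\X\setminus\Z,\qquad
\|m-F_0(x,u)\|\le\theta+(a-2\theta)+\omega_*(\mu)\le a .
\]
The original plant can thus move from $x$ to $y$ with an admissible input. This proves
\eqref{eq:shadow}.

Next, $\Z$ is a $\mu$-barrier of the worse plant for all small $\mu$. Otherwise there are
$\mu_j\to0$ and points $x_j\in\Reach'_{\mu_j}(\Z)\cap\B_{\mu_j}(\Z)$ with
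$\B_{\sigma+\theta-\mu_j}(F_0(x_j,u_j)+w_j)\subseteq\X\setminus\Z$ for some inputs
$(u_j,w_j)$. Pass to a limit $(z,u,w)$. By \eqref{eq:shadow}, $z\in\Z\cap\Reach_0(\Z)$. The
box $\B_\sigma(F_0(z,u)+w)$ lies in the preceding boxes for large $j$. Hence $(u,w)$ is
$(\Z,0)$-admissible at $z$, a contradiction. Letting $\mu\to0$ in \eqref{eq:shadow} gives
$\RR^+(\sigma+\theta)\subseteq\Reach_0(\Z)$, and \eqref{eq:interleave} follows.

For $\xi\in\R^n$, put $D^\pm_\xi(\sigma)=\dist(\xi,\RR^\pm(\sigma))$. Then
\[
D^+_\xi(\sigma)\le D^-_\xi(\sigma)\le D^+_\xi(\sigma+\theta).
\]
Each $D^+_\xi$ is monotone and so has countably many discontinuities. Exclude these for all
rational $\xi$. At every remaining $\sigma$, the two distance functions agree on a dense set,
which proves (i). Moreover, $D^-_\xi(\sigma+\theta)$ lies between $D^+_\xi(\sigma)$ and
$D^+_\xi(\sigma+2\theta)$, and distance functions are $1$-Lipschitz in $\xi$. For every
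$\rho>0$ we can therefore fix $\theta$ such that
\begin{equation}\label{eq:close}
\RR\subseteq\B_{\rho/2}(\RR^-(\sigma+\theta)).
\end{equation}

(ii) Put $\zeta=\Lambda^{-3}$. For large $\Lambda$ we have $r_0=(\gamma/\Lambda)^2$ and
\[
11\omega(\eta)\le\zeta\le\min\{\zeta_0,\theta,\rho/8\},\qquad
11\omega(5\zeta)\le\theta,\qquad \omega_*(2\zeta)\le\theta/2 .
\]
Partition $\X$ into $H$ parts, on each of which every $F_0(\cdot,u)$ varies by at most
$\theta/2$. The number $H$ is independent of $\Lambda$. Let $\Z=\Z(\W)$ at the start of an
episode.

\emph{Short paths.} We claim that every $y\in\Reach'_0(\Z)$ is within $3\zeta$ of the end of a
$\zeta$-path for $\Z$ of the original plant, from $\bar x$ and of length at most $H$. Take a
trajectory $y_0=\bar x,\dots,y_J$ of the worse plant, with admissible inputs $(u_j,w_j)$ and
centers $m_j$, that ends within $\zeta$ of $y$. Put $\tilde y_0=\bar x$, and choose
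$\tilde y_{j+1}\in\B_{\sigma+\theta-2\zeta}(m_j)$ within $2\zeta$ of $y_{j+1}$. Choose
$\tilde m_j$ with $\|\tilde m_j-m_j\|\le\theta-\zeta$ and
$\|\tilde y_{j+1}-\tilde m_j\|\le\sigma-\zeta$. Then
$\B_{\sigma+\zeta}(\tilde m_j)\subseteq\X\setminus\Z$. If $y_i$ and $y_j$ lie in the same
part, then
\[
\|\tilde m_j-F_0(\tilde y_i,u_j)\|\le\theta+(a-2\theta)+\theta/2+\omega_*(2\zeta)\le a .
\]
A $\zeta$-path may thus step from $\tilde y_i$ to $\tilde y_{j+1}$. Always take the largest
such $j<J$. The resulting path uses each part at most once and ends at $\tilde y_J$. This
proves the claim.

\emph{Progress or completion.} Suppose that all $\zeta$-paths from $\bar x$ of length at most
$H$ end in resolved cells. Then every point of $\Reach'_0(\Z)$ is within $4\zeta$ of a
resolved center. Assume that some $z\in\Z\cap\Reach'_0(\Z)$ has an input $u^*$ that is
admissible for the worse plant, so that
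$\B_{\sigma+\theta}(F(z,u^*))\subseteq\X\setminus\Z$. By Lemma~\ref{lem:model}(ii) with
$s=5\zeta$ and rule (R), all cells that meet $\B_{\eta/2}(z)$ are certified. This contradicts
$z\in\Z$. Hence $\Z$ is a $0$-barrier of the worse plant, and
$\RR^-(\sigma+\theta)\subseteq\Reach'_0(\Z)$. By \eqref{eq:close}, $\RR$ is $\rho$-explored.

Consequently, Lemma~\ref{lem:progress} applies to every episode that starts before $\RR$ is
$\rho$-explored. There are at most $2N$ marks, so the expected number of these episodes is at
most $2N/p_H$. Their expected total length is at most $2N(N+1)/p_H$. Since $H$ and $H_0$ are
fixed, this is polynomial in $1/\eta$, and hence in $\Lambda$.
\end{proof}

\begin{corollary}\label{cor}
Consider a plant \eqref{eq:dither} with Lipschitz $f$ that satisfies
Assumptions~\ref{as:noise}--\ref{as:prior} at a nonexceptional $\sigma$. Fix a finite
$M\ge M_0$ and $\rho>0$. For large $B$, the following hold.
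\begin{enumerate}
\item[(i)] For a continuously differentiable local kernel, a surely safe learner
$\rho$-explores $\RR$ in expected time $B^{O(1)}$. Every surely safe learner stays in
$\B_\rho(\RR)$ forever, almost surely.
\item[(ii)] For the SE kernel, a surely safe learner $\rho$-explores $\RR$ in expected time
$(\log B)^{O(1)}$. Every surely safe learner stays in $\B_\rho(\RR)$ for
$B^{\Omega(1/\log\log B)}$ steps, with probability tending to one.
\end{enumerate}
The implied constants depend on the plant, the kernel and $\rho$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:exact} with $\Lambda=\Theta(B)$ from \eqref{eq:rkhs}, or with
$\Lambda=\Theta(\log^2B)$ from Lemma~\ref{lem:se}(i). Apply Theorem~\ref{th:converse} with
$\delta=0$.
\end{proof}

\section{An illustrative example}

Let $n=1$, $\sigma=2$, $\U=[-1,1]$, $\bar x=0$ and $\X=(-2\ell,2\ell)$, with any $\ell\ge6$.
Let $d=0$ and $f(x,u)=\psi(x)+u$, where $\psi$ is odd and
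\[
\psi(x)=x/2\ \text{ on }[0,4],\qquad \psi(x)=2x-6\ \text{ on }[4,6],\qquad
\psi(x)=\min\{x,\ell\}\ \text{ on }[6,\infty).
\]
Assumption~\ref{as:seed} holds with $\Se=[-3,3]$, $\kappa(x)=-x/3$, $\gamma=1/4$ and $H_0=1$.

All successors lie in $[-\ell-3,\ell+3]$, and every point of this interval is reachable. Thus
every controller is safe for the true plant, and the maximal controlled invariant set is all
of $\X$. The input $-\operatorname{sign}x$ also brings any state back to $\Se$ almost surely.
Nevertheless,
\[
\RR^-=\RR^+=[-5,5]\qquad\text{for every }\ell .
\]

For the outer bound, let $5<z<6$, $\Z=\{|x|\ge z\}$ and $0<3\mu\le z-5$. For $x\ge z-\mu$ and
any input, the right end of $\B_{\sigma-\mu}(F(x,u))$ is at least $2z-5-3\mu\ge z$. By
symmetry, $\Z$ is a $\mu$-barrier, and its reachable set lies in $[-z-\mu,z+\mu]$. Let
$z\to5$.

For the inner bound, let $\Z$ be any $0$-barrier. Let $z>3$ be the right end of the component
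of $\X\setminus\Z$ that contains $\Se$. Let $s\ge2$ be maximal with
$[-2,s]\subseteq\Reach_0(\Z)$, and suppose that $s<\min\{z,5\}$. Then $\psi(s)+1\le s$ and
$\psi(s)+3\ge s+1$. Some input at $s$ thus has successor interval $[s'-4,s']$ with
$s<s'<\min\{z,s+1\}$. This input is admissible at all states near $s$, which contradicts the
maximality of $s$. Hence $s\ge\min\{z,5\}$. If $z<5$, then $z\in\Z\cap\Reach_0(\Z)$, and
$u=-1$ is admissible at $z$ because $\psi(z)+1<z$. This is impossible for a barrier. Hence
$[0,5]\subseteq\Reach_0(\Z)$, and symmetry completes the argument.

The point $5$ is where the input stops being able to overcome the worst noise. Under a
conservative Mat\'ern prior, exploration ends there, although the nominal model is exact and
the unsafe states are arbitrarily far away.

\section{Conclusions and future works}

We have bounded, from inside and outside, the region that safe exploration can reach when the
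norm bound is arbitrarily conservative. The bounds agree for typical plants with an additive
input in every coordinate. Within this region, overestimating the norm costs time and grid
resolution, and a single incremental least fixed point suffices. Going beyond it requires an
informative prior or, for the SE kernel, far more time.

Several problems remain. We have not proved $\RR^-=\RR^+$ for typical underactuated plants.
For small $B$, the safety game can certify more states, and our converse does not apply. The
exponent in Theorem~\ref{th:exact} depends on the plant and is not optimized. Finally,
Remark~\ref{rem:noise} raises the question of the exact trade-off between overestimating $B$
and overestimating $\sigma$.

\appendix

\section{Proof of Lemma~\ref{lem:se}}\label{app:se}

(i) Restrict $g$ to a segment that crosses $\Omega$ in a coordinate direction, and let $L$ be
its length. The reproducing property for derivatives \cite[Section~4.3]{steinwart} gives
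\[
|g^{(m)}|\le B\sqrt{\beta^m(2m)!/m!}\le B(2\beta m)^{m/2}.
\]
Let $P$ be a Taylor polynomial of $g$ of degree $m-1$ at a point of the segment. Both $|g-P|$
and $|g'-P'|$ are at most $B(2\beta m)^{m/2}\max\{1,L\}^m/(m-1)!$ there. For
$m=\lceil\log B\rceil$ and large $B$, this is at most one. Markov's inequality for
polynomials gives $|P'|\le2m^2(M+1)/L$. Hence every partial derivative of $g$ is
$O(\log^2B)$ on $\Omega$.

(ii) By the Weierstrass theorem, there is a polynomial $P$ with $0\le P\le1$ on $\Omega$,
$P\le1/3$ on $A_0$ and $P\ge2/3$ on $A_1$. Put $c_\Omega=2\max_\Omega e^{\beta\|x\|_2^2}$ and
\[
P_m=\sum_{i\ge m/2}\binom mi P^i(1-P)^{m-i},\qquad
h(x)=c_\Omega\,e^{-\beta\|x\|_2^2}P_m(x).
\]
On $\Omega$ we have $0\le P_m\le1$. By Hoeffding's inequality, $P_m\le e^{-m/18}$ on $A_0$,
and $P_m\ge1/2$ on $A_1$ when $m\ge13$. The degree of $P_m$ is $O(m)$, and the absolute
values of its coefficients sum to $e^{O(m)}$. For a multi-index $j$, the function
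$x^je^{-\beta\|x\|_2^2}$ has RKHS norm $\sqrt{j!/(2\beta)^{|j|}}$
\cite[Section~4.4]{steinwart}. Hence $\|h\|_\kk\le e^{O(m\log m)}$. Take
$m=\lfloor c'\log B/\log\log B\rfloor$ with $c'$ small. \qed

\section{Proof of Proposition~\ref{pr:shape}}\label{app:shape}

(i) The sets $A^j$ are open and increasing. Thus $\Z=\R^n\setminus\mathcal A_\mu$ is closed
and disjoint from $\Se$. Let $\nu\in(0,1)$ satisfy $\nu+\omega_*(\nu)\le\mu$. Suppose that
$x\in\Reach_\nu(\Z)$ is within $\nu$ of some $z\in\Z$ and has a $(\Z,\nu)$-admissible input
$u$. Then
\[
\B_{\sigma-\mu}(F(z,u))\subseteq\B_{\sigma-\nu}(F(x,u))\subseteq\X\cap\mathcal A_\mu .
\]
By compactness, the first box lies in some $A^j$. Hence $z\in A^{j+1}$, a contradiction. So
$\Z$ is a $\nu$-barrier, and
$\RR^+\subseteq\Reach_\nu(\Z)\subseteq\B_\nu(\mathcal A_\mu)$. Let $\nu\to0$.

(ii) Let $\Z$ be a $0$-barrier. The set of $\lambda$ for which some trajectory meets $\Z$ is
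closed and does not contain $0$. Suppose that it is nonempty, with minimum $\lambda^*$. For
$\lambda<\lambda^*$, all inputs are $(\Z,0)$-admissible. By continuity, all states of the
trajectories for $\lambda^*$ lie in $\Reach_0(\Z)$. Let $t$ be the last time at which any of
these trajectories is in $\Z$. Then $t<H$, and the input applied at such a state is
admissible by the choice of $t$. This contradicts the barrier property. Hence no trajectory
meets $\Z$, and all of them lie in $\Reach_0(\Z)$. \qed

\end{document}
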